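\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Open Problem}

\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ty}[1]{\langle #1\rangle}

\title{Partition games: a sharp arithmetic-periodicity test and the ruleset $\{1,2\}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game {\sc cut} with ruleset $\C$, a move splits a heap into $c+1$ nonempty heaps, for some $c\in\C$. Dailly, Duch\^ene, Larsson and Paris gave a test which, for $\max\C\le 4p$, certifies pure arithmetic-periodicity with period $p$ and saltus a power of two. It uses $4p$ Sprague-Grundy values and an additional condition on the options. We prove that, for $p\ge2$, the first $2p+1$ values suffice, without the additional condition and for every finite or infinite ruleset, and that $2p$ values do not suffice in general. The proof rests on a structure theorem which covers the open ruleset $\{1,2\}$, that is, the hexadecimal game $\mathbf{0.7F}$. We deduce that this game is not ultimately arithmetic-periodic, and that every positive value, with at most one exception, occurs in it exactly twice. We also solve two infinite families of rulesets, and give a test for suitably normalized sequences with a preperiod and saltus a power of two.
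\end{abstract}

\section{Introduction}

A partition game is played by two players on heaps of beans. The players take turns to split a heap, no bean is ever removed, and whoever makes the last move wins. Dailly, Duch\^ene, Larsson and Paris \cite{DDLP} introduced the class {\sc cut} of such games, and found that their Sprague-Grundy sequences are very often arithmetic-periodic. We determine how many values their test really needs, and we explain the one game in which they found no such behavior.

\begin{definition}[\cite{DDLP}]
A \emph{ruleset} is a nonempty, possibly infinite, set $\C\subseteq\N=\{1,2,\ldots\}$. For $c\in\C$, a \emph{$c$-cut} (or just a \emph{cut}) of the heap $n$ is a tuple $(n_0,\ldots,n_c)$ of positive integers with sum $n$. Its \emph{value} is the nim-sum $\G(n_0)\oplus\cdots\oplus\G(n_c)$, and $\G(n)$ is the least element of $\N_0=\N\cup\{0\}$ that is not the value of a cut of $n$.
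\end{definition}

We write $G(\C)$ for the sequence $\G(1),\G(2),\ldots$ It is \emph{purely} (respectively \emph{ultimately}) \emph{arithmetic-periodic}, with period $p$ and saltus $s$, if $\G(n+p)=\G(n)+s$ for all $n$ (respectively all large $n$). The notation $(m_1,\ldots,m_p)\,(+s)$ means that the displayed values are repeated forever, with $s$ added each time; exponents denote plain repetition. Throughout, $e$ is the least even member of $\C$, and $o$ is its least odd member greater than $1$. Either is $\infty$ if there is no such member.

The main theorem of \cite{DDLP} is the \emph{AP-test}. Let $s$ be a power of two and let $\max\C\le4p$. Then $G(\C)$ is purely arithmetic-periodic with period $p$ and saltus $s$, provided that
\begin{itemize}
\item[AP1:] $\G(n+p)=\G(n)+s$ for $n\le 3p$;
\item[AP2:] $\{\G(1),\ldots,\G(p)\}=\{0,\ldots,s-1\}$;
\item[AP3:] for all $3p<n\le4p$ and $0\le g<s$, the heap $n$ has a $c$-cut of value $g$ with $c\ge2$.
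\end{itemize}
Open Problem 3 of \cite{DDLP} asks whether AP3 follows from the other two conditions. Our main result removes AP3 and the bound on $\max\C$, weakens AP1 to an inequality, and essentially halves the number of values.

\begin{theorem}\label{thm:test}
Let $\C$ be any ruleset, let $p\ge2$, and let $s$ be a power of two. If AP2 holds and
\begin{equation}\label{eq:test}
\G(n)\ge s\qquad\text{for } p<n\le 2p+1,
\end{equation}
then $\G(n+p)=\G(n)+s$ for all $n\ge1$. For every even $p$, the statement fails if $2p+1$ is replaced by $2p$. It also fails for $p=1$.
\end{theorem}

The difficult rulesets consist of $1$, $2$ and some very large numbers, because they imitate $\{1,2\}$ for a long time. The behavior of $G(\{1,2\})$ is the subject of Open Problems 5 and 6 of \cite{DDLP}. We describe it in Section~\ref{sec:12}, with the following consequences.

\begin{theorem}\label{thm:12}
The sequence $G(\{1,2\})$ is not ultimately arithmetic-periodic, for any period and saltus. The value $0$ occurs only at $n=1$. Every positive value occurs at exactly one even heap and, with at most one exception, at exactly one odd heap.
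\end{theorem}

Some rulesets need no test. It is shown in \cite{DDLP} that $\G(n)=\lfloor (n-1)/\min\C\rfloor$ if $1\notin\C$, and that $G(\C)=0,1,0,1,\ldots$ if $1\in\C$ and $e=\infty$. The rulesets $\{1,3,2k\}$ and those containing $\{1,2,3\}$ are also solved there. Later, Ellis and Thanatipanonda \cite[Theorem 3]{ET} proved that, for $k\ge2$,
\begin{equation}\label{eq:ET}
G(\{1,2k\})=\big((0,1)^k,(2,3)^k,1,4,(5,4)^{k-1},(3,2)^k,(4,5)^k,(6,7)^k\big)\,(+8),
\end{equation}
and that larger even numbers may be added to the ruleset. We extend these families.

\begin{theorem}\label{thm:fam}
Suppose that $1\in\C$ and $e<\infty$.
\begin{itemize}
\item[(i)] If $o<2e$, then $G(\C)=(0,1)^{e/2}\,(+2)$.
\item[(ii)] If $e\ge4$ and $o>3e$, then $G(\C)=G(\{1,e\})$.
\end{itemize}
\end{theorem}

As we recall it, the case $o=3$ of (i) and statement (ii) are conjectured at the end of \cite{ET}.

We borrow two devices from \cite{DDLP}. One is to fill up a cut with equal parts $a,a$, whose values cancel. The other is the following reduction to remainders.

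\begin{lemma}\label{lem:rem}
Let $s$ be a power of two, and let $\Gamma:\N\to\N_0$ satisfy $\Gamma(r)<s$ and $\Gamma(qp+r)=qs+\Gamma(r)$ for $0<r\le p$ and $q\ge0$. Suppose that $n=\sum n_i$ and $\Gamma(n)=\bigoplus\Gamma(n_i)$. Write $n=qp+r$ and $n_i=q_ip+r_i$, with $0<r,r_i\le p$. Then $r=\sum r_i$ and $\Gamma(r)=\bigoplus\Gamma(r_i)$.
\end{lemma}
\begin{proof}
The low binary digits give $\Gamma(r)=\bigoplus\Gamma(r_i)$. The high ones give $q=\bigoplus q_i\le\sum q_i\le q$, so that $\sum q_i=q$.
\end{proof}

Section~\ref{sec:fam} proves Theorem~\ref{thm:fam}, and Section~\ref{sec:12} proves Theorem~\ref{thm:12}. In Section~\ref{sec:test} we prove Theorem~\ref{thm:test}, and then treat preperiods, as asked in Open Problem 4 of \cite{DDLP}. Section~\ref{sec:tb} relates the results to {\sc take-and-break} games, and Section~\ref{sec:con} lists what remains open.

\section{Two families of partition games}\label{sec:fam}

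It is convenient to record the size of a position together with its value. A \emph{pair} $(n;v)$ has a size $n\in\N$ and a value $v\in\N_0$, and pairs are added by $(n;v)+(n';v')=(n+n';v\oplus v')$. We identify the heap $n$ with $(n;\G(n))$, and a cut with the sum of its parts.

\begin{definition}
Fix a map $\eps:\N_0\to\mathbb Z/2$ with $\eps(w\oplus w')=\eps(w)+\eps(w')$. The \emph{level} of $(n;v)$ is $w=\lfloor v/2\rfloor$, and its \emph{type} is $\ty{w,\eta}$, where $\eta=n+v+\eps(w)\bmod 2$. The type of the heap $n$ is denoted $T(n)$.
\end{definition}

Types are added by nim-sum in each coordinate, and the type of a sum is the sum of the types. For a fixed size, types correspond bijectively to values, the two types of level $w$ corresponding to $2w$ and $2w+1$. In this section $\eps=0$. Types then play the role of the alternating subsequences of \cite{ET}.

The first proposition contains Theorem~\ref{thm:fam}(i).

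\begin{prop}\label{prop:small}
Let $1\in\C$, $e<\infty$ and $n=qe+r$ with $0<r\le e$. If $o<2e$ or $n\le2e$, then $T(n)=\ty{q,1}$; that is, $\G(n)=2q+((n-1)\bmod2)$.
\end{prop}
\begin{proof}
By induction, a $c$-cut with parts $q_ie+r_i$, $0<r_i\le e$, has type $\ty{\bigoplus q_i,c+1}$. If its second coordinate is $1$, then $c$ is even. Hence $\sum r_i>e$, and $\bigoplus q_i\le\sum q_i<q$. So no cut has type $\ty{q,1}$.

Let $0\le q'<q$. The $e$-cut $(q'e+r,q-q',\ldots,q-q')$ has type $\ty{q',1}$. Put $y=n-q'e>e$. If $y\le2e$, then $(q'e+e,y-e)$ has type $\ty{q',0}$. Otherwise $o<2e<y$, and $n$ has an $o$-cut $(q'e+x,a,a,1,\ldots,1)$ with $x\in\{1,2\}$, again of type $\ty{q',0}$. Thus all values below $2q$ are reached. If $n$ is even, then $(n-1,1)$ also reaches $2q$.
\end{proof}

\begin{lemma}\label{lem:early}
If $1\in\C$, $e<\infty$ and $o>2e$, then $\G(2e+1)=1$ and $\G(3e+1)\le3$.
\end{lemma}
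\begin{proof}
The $e$-cut $(1,2,\ldots,2)$ of $2e+1$ has value $0$. A cut of $2e+1$ of value $1$ would have type $\ty{0,0}$. By Proposition~\ref{prop:small} it would have an even number of parts, hence two. But then exactly one part has level $1$, a contradiction.

A heap $2e+2\le n\le3e$ has $e$-cuts of types $\ty{0,1}$ and $\ty{1,1}$, as in the previous proof. The cuts $(e+1,n-e-1)$ and $(2e,n-2e)$ have types $\ty{0,0}$ and $\ty{1,0}$. So $n$ has level at least $2$.

Suppose that a $c$-cut of $3e+1$ has value $3$, that is, type $\ty{1,0}$. A part exceeding $2e$ does not have level $1$, and it forces the other parts to have level $0$. So all parts are at most $2e$, and $c$ is odd. If $c=1$, both parts have level $1$, and the cut has level $0$. If $c>2e$, a part of level $1$ and the $c$ other parts have total size at least $3e+2$. Both cases are impossible.
\end{proof}

The heaps $2$ and $2e+1$ have equal values and different parities. This allows us to pad a cut by any sufficiently large amount.

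\begin{lemma}\label{lem:pad}
Let $1\in\C$, $e<\infty$, $o>2e$, and let $c\in\C$ with $c\ge4$. For every $m\ge1$, each heap $n\ge m+c+2e$ has a $c$-cut of value $\G(m)$.
\end{lemma}
\begin{proof}
Use $(m,a,a,1,\ldots,1)$ if $n-m-c$ is even, and $(m,a,a,2,2e+1,1,\ldots,1)$ if it is odd. The sizes of these cuts are $m+c+2(a-1)$ and $m+c+2e+1+2(a-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fam}(ii)]
Compute values and types from the sequence \eqref{eq:ET}, with $2k=e$. Since $\{1,e\}\subseteq\C$, it suffices to show that no $c$-cut of $n$ with $c\in\C\setminus\{1\}$ has type $T(n)$. By Lemma~\ref{lem:rem}, we may assume that $n\le6e$.

The types $\alpha=\ty{1,0}$, $\beta=\ty{0,1}$ and $\gamma=\ty{2,1}$ form a basis, over $\mathbb Z/2$, of the types of level at most $3$. Give them the weights $e$, $2e$ and $2e$, and let $\mu(\tau)$ be the total weight of the basis elements occurring in $\tau$. Then $\mu$ is subadditive. From \eqref{eq:ET} we read:
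\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$n$&$(0,e]$&$(e,2e]$&$2e+1$&$(2e+1,3e]$&$(3e,4e]$&$(4e,5e]$&$(5e,6e]$\\\hline
$T(n)+\beta$&$0$&$\alpha$&$\beta$&$\gamma$&$\alpha+\beta$&$\beta+\gamma$&$\alpha+\beta+\gamma$\\\hline
\end{tabular}
\end{center}
In each column, $1\le n-\mu(T(n)+\beta)\le e$. Summing the lower bound over the parts of a $c$-cut of type $T(n)$ gives
\[
c+1+\mu(T(n)+\beta+c\beta)\le n\le e+\mu(T(n)+\beta).
\]
Hence $c<e$ if $c$ is even, and $c<3e$ if $c$ is odd. No member of $\C\setminus\{1\}$ satisfies this.
\end{proof}

\section{The rulesets that contain 1 and 2}\label{sec:12}

In this section, $\{1,2\}\subseteq\C$ and $3\notin\C$. A direct computation shows that $G(\C)$ begins with $0,1,2,3,1,4$.

\subsection{Regular heaps and drop-outs}

We first choose $\eps$. By the cuts $(m,a,a)$, heaps of the same parity have distinct values, so $\G$ is unbounded. If $w$ is a power of two, the first heap of level at least $w$ has value exactly $2w$, since all its cuts have smaller values. We choose $\eps(w)$ so that this heap has type $\ty{w,0}$, and extend $\eps$ additively. Thus $\eps(1)=1$, $\eps(2)=0$, and
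\[
T(1)=T(2)=\ty{0,1},\quad T(3)=T(4)=\ty{1,0},\quad T(5)=\ty{0,0},\quad T(6)=\ty{2,0}.
\]

Let $\omega(w)=4w+2(w\bmod2)$. This increasing function gives the weights $6,8,16,32,\ldots$ to the binary digits of $w$. The \emph{lag} of a pair of size $n$ and level $w$ is $n-\omega(w)$. In a nim-sum, digits cancel two at a time. So the lag of a sum of pairs either equals the sum of their lags, or exceeds it by at least $12$.

\begin{definition}
Let $A_0=\{-3,-2\}$ and $A_1=\{1,2\}$. A pair of type $\ty{w,\eta}$ is \emph{regular} if its lag belongs to $A_\eta$. It is \emph{tame} if it is regular or its lag is at least $\min A_\eta+8$. A heap that is not regular is a \emph{drop-out}.
\end{definition}

There is exactly one regular pair of each size $n\ge1$. Its type $I(n)$ is given by the following table, in which $w$ is even.
\begin{equation}\label{eq:I}
\begin{array}{|c|c|c|c|c|}\hline
n&4w-3,\ 4w-2&4w-1,\ 4w&4w+1,\ 4w+2&4w+3,\ 4w+4\\\hline
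I(n)&\ty{w,0}&\ty{w-1,1}&\ty{w,1}&\ty{w+1,0}\\\hline
\end{array}
\end{equation}
Every type other than $\ty{0,0}$ equals $I(h)=I(h+1)$ for exactly one odd $h\ge1$.

\begin{lemma}\label{lem:free}
A sum of two or three tame pairs is never regular.
\end{lemma}
\begin{proof}
Let $\eta_i$ be the second coordinates of their types, and let $\eta=\sum\eta_i\bmod 2$. If $\eta=0$, the sumset $\sum A_{\eta_i}$ is one of the integer intervals $[-6,-4]$, $[2,4]$, $[-9,-6]$, $[-1,2]$. If $\eta=1$, it is one of $[-2,0]$, $[-5,-2]$, $[3,6]$. In each case it avoids $A_\eta$, and its minimum plus $8$ exceeds $\max A_\eta$. The lag of the sum either lies in this sumset or is at least its minimum plus $8$.
\end{proof}

Let $n_*$ be the least $n$ that has a $c$-cut of type $I(n)$ with $c\ge4$, and let $n_*=\infty$ if there is none. In particular $n_*=\infty$ for $\C=\{1,2\}$. We always have $n_*>6$, since the cuts of $5$ and $6$ have level at most $1$.

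The next result is the structure theorem. It says that each drop-out takes the type that the previous one left unused.

\begin{prop}\label{prop:structure}
Consider only the heaps below $n_*$. The first drop-out is $5$. If $h$ is a drop-out, then the next one is the least odd $n\ge h+10$ that has no cut of type $I(h)$, and it satisfies $T(n)=I(h)$. If there is no such $n$, then $h$ is the last drop-out.

In particular, below $n_*$, all heaps are tame, all even heaps are regular, and the level of $T(n)$ is at most that of $I(n)$.
\end{prop}
\begin{proof}
By \eqref{eq:I}, if $n\ge h+10$, then $I(h)$ has smaller level than $I(n)$. So the last sentence follows from the others. We use induction, the heaps up to $6$ being known. Let $7\le n<n_*$, let $I(n)=\ty{w,\eta}$, and let $h$ be the last drop-out below $n$. By Lemma~\ref{lem:free} and the definition of $n_*$, no cut of $n$ has type $I(n)$. Hence $T(n)$ has level at most $w$.

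\smallskip\noindent\emph{Step 1: either $T(n)=I(n)$, or $n$ is odd and $T(n)=I(h)$.}
The cuts $(m,a,a)$ reach the types of all smaller heaps with the parity of $n$. If $n$ is even, then $(n/2,n/2)$ reaches $\ty{0,0}$. By induction, we have thus reached $\ty{0,0}$ and every $I(m)$ with $m<n$ and $m\equiv n\pmod2$, except possibly $I(h)$ when $n$ is odd.

By \eqref{eq:I}, further types of level at most $w$, other than $I(n)$, exist only if $\eta=0$. They are $\ty{w,1}$ and, if $w$ is even, $\ty{w-1,1}$. We exclude them as follows, recalling that smaller even heaps are regular.
\begin{itemize}
\item If $w$ is even, one of $(4w-6,3)$ and $(4w-6,4)$ is a cut of $n$. Its type is $\ty{w-2,1}+\ty{1,0}=\ty{w-1,1}$.
\item If $w$ is not a power of two, write $w=w_1+w_2$, where $w_1,w_2>0$ have no common binary digit. For some $x\in\{1,2\}$, the triple $(\omega(w_1)-2,\omega(w_2)-2,x)$ is a cut of $n$. Its type is $\ty{w,1}$.
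\item Let $w$ be a power of two. If $n$ is even and $n-1$ is regular, then $(n-1,1)$ has type $\ty{w,1}$. Otherwise no smaller heap has level $w$ or more, and $T(n)\ne\ty{w,1}$ by the choice of $\eps(w)$.
\end{itemize}

\noindent\emph{Step 2: if $n$ is odd and $n\le h+8$, then $T(n)\neq I(h)$.}
For $n=h+4$, $h+6$ and $h+8$, the cuts $(h+1,1,2)$, $(h+1,5)$ and $(h+1,3,4)$ have type $I(h)$. For $n=h+2$, note that $h-2$ and $h-4$ are regular.
\begin{itemize}
\item If $I(h)=\ty{u,1}$, then $I(h-4)=\ty{u,0}$, and $(h-4,1,5)$ has type $I(h)$.
\item If $I(h)=\ty{u,0}$ with $u$ odd, then $I(h-2)=\ty{u-1,1}$, and $(h-2,1,3)$ has type $I(h)$.
\item If $I(h)=\ty{u,0}$ with $u$ even, then $w=u-1$, so the level of $I(h)$ is too large.
\end{itemize}

Finally, let $n\ge h+10$ be odd. Then $I(h)$ has level below $w$. By Step 1, $T(n)=I(h)$ if no cut of $n$ has this type, and $T(n)=I(n)$ otherwise.
\end{proof}

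The larger members of $\C$ take exponentially long to disturb this pattern.

\begin{lemma}\label{lem:nstar}
Let $\C\ne\{1,2\}$, let $c=\min(\C\setminus\{1,2\})$, and let $b=\lceil(c-1)/4\rceil$. Then $n_*\ge2^{b+2}-1$.
\end{lemma}
\begin{proof}
Assume that $n_*$ is finite, and let $I(n_*)=\ty{w,\eta}$. Write $|u|$ for the number of ones in the binary expansion of $u$, and put $\nu(u)=\omega(u)-4|u|$. The function $\nu$ gives positive weights to the digits, so it is subadditive under $\oplus$. A tame heap of level $u$ has size at least $1+\nu(u)$: this is trivial if $u=0$, and otherwise holds because the lag is at least $-3$.

Summing over the cut that defines $n_*$ gives $n_*-\omega(w)\ge c+1-4|w|$. If $\eta=1$, the left side is at most $2$, so $|w|\ge b$ and $n_*\ge\omega(2^b-1)+1=2^{b+2}-1$. If $\eta=0$, it is at most $-2$, so $|w|\ge b+1$ and $n_*\ge 2^{b+3}-5\ge2^{b+2}-1$.
\end{proof}

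\subsection{The ruleset $\{1,2\}$}

Now let $\C=\{1,2\}$, so that Proposition~\ref{prop:structure} applies to every heap. If $T(n)=\ty{w,\eta}$, then
\begin{equation}\label{eq:formula}
\G(n)=2w+\big((n+\eta+\eps(w))\bmod2\big).
\end{equation}
If $w\ge2$ is a power of two, the first heap of level $w$ is $4w-3$, unless this heap is a drop-out, in which case it is $4w-2$. Therefore
\begin{equation}\label{eq:eps}
\eps(w)=0\iff 4w-3\text{ is a drop-out.}
\end{equation}
So the drop-outs determine the whole sequence. The first three, $5$, $31$ and $61$, are visible in \cite[Figure 1]{DDLP}; we have taken the word from the discussion of that figure.

\begin{lemma}\label{lem:gap}
Let $w\ge2$ be a power of two. If $4w-3$ is a drop-out, then no drop-out $n$ satisfies $4w-3<n<8w$.
\end{lemma}
\begin{proof}
Let $n$ be the least such drop-out. Then $n$ is odd, $n\ge4w+7$ and $T(n)=\ty{w,0}$. For $1\le x\le4w-4$, the level of $I(x)$ is below $w$, so $I(4w+x)=\ty{w,0}+I(x)$.

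If $n\equiv3\pmod4$, write $n=4w+2x+1$ with $x$ odd, and take the cut $(4w+x,x+1)$. If $n\equiv1\pmod 4$, write $n=4w+2x+5$ with $x$ even, and take $(4w+x,x,5)$. In both cases $1\le x\le2w-1\le 4w-4$. The first part is regular by the minimality of $n$, and the second is regular because it is even. Hence the cut has type $\ty{w,0}=T(n)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:12}]
The even heaps carry each type other than $\ty{0,0}$ exactly once, so their values are the positive integers, each once. By Proposition~\ref{prop:structure}, the odd heaps carry every type exactly once, except that $I(h)$ is missing if there is a last drop-out $h$. Since $\G(1)=0$, the statements on values follow.

Suppose that the sequence is ultimately arithmetic-periodic. Passing to a multiple, we may assume that the period is $4R$ with $R$ even. For even $w$, formula \eqref{eq:formula} gives
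\[
\G(4w+2)=2w+\big((1+\eps(w))\bmod2\big).
\]
So the saltus is $2R$, and $\eps(w+R)=\eps(w)$ for all large even $w$. Adding a large power of two to $w$ and using additivity, we get the same identity for all even $w\ge0$.

Write $R=2^aR'$ with $R'$ odd, and choose $d\ge1$ with $2^d\equiv1\pmod{R'}$. For $i\ge a$ we have $2^{i+d}\equiv2^i\pmod R$, and so
\[
\eps(2^{i+1})=\eps(2^i+2^{i+d})=\eps(2^i)+\eps(2^{i+d})=0.
\]
By \eqref{eq:eps}, $4w-3$ and $8w-3$ are then both drop-outs, for every large power of two $w$. This contradicts Lemma~\ref{lem:gap}.
\end{proof}

\section{Arithmetic-periodicity tests}\label{sec:test}

\subsection{The test with $2p+1$ values}

We first treat periods that are long enough for Lemma~\ref{lem:pad} to be useful. We then use the previous sections to rule out shorter ones.

\begin{lemma}\label{lem:long}
Let $1\in\C$, $e<\infty$ and $o>2e$, and suppose that some $c\in\C$ satisfies $c\ge4$ and $c+2e\le p+1$. If $s$ is a power of two, then AP2 and \eqref{eq:test} imply $\G(qp+r)=qs+\G(r)$ for all $q\ge0$ and $0<r\le p$.
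\end{lemma}
\begin{proof}
We use induction on $n=qp+r$, and assume that $q\ge1$. By Lemma~\ref{lem:rem}, a cut of $n$ of value $qs+\G(r)$ would give a cut of $r$ of value $\G(r)$. So there is none. Consider a smaller value $q's+v$, with $0\le v<s$.
\begin{enumerate}
\item If $q'=q$, then $v<\G(r)$. Take a cut of $r$ of value $v$, and add $qp$ to one part.
\item If $q'=q-1$, take a cut of $p+r$ of value $v$, which exists by \eqref{eq:test}. At most one part exceeds $p$, and such a part would make the value at least $s$. So all parts are at most $p$. Add $(q-1)p$ to one of them.
\item If $q'\le q-2$, then AP2 and induction give $q's+v=\G(m)$ for some $m\le(q-1)p$. As $n-m\ge p+1$, Lemma~\ref{lem:pad} applies.
\end{enumerate}
In each case we obtain a cut of $n$ of value $q's+v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We have $\G(p)<s\le\G(p+1)$. If $1\notin\C$, the formula $\G(n)=\lfloor(n-1)/\min\C\rfloor$ forces $p=s\min\C$, and the conclusion follows. So let $1\in\C$. Then $s\ge2$, because $\G(2)=1$. Thus $G(\C)\neq0,1,0,1,\ldots$, and $e<\infty$. If $o<2e$, Proposition~\ref{prop:small} forces $p=es/2$, and the conclusion follows again.

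Let $o>2e$. We look for a number $c$ as in Lemma~\ref{lem:long}. By \eqref{eq:test}, any heap $n\le2p+1$ with $\G(n)<s$ satisfies $n\le p$. Now use Proposition~\ref{prop:small} and Lemma~\ref{lem:early}. From $\G(p+1)\ge2$ we get $p\ge e$. Then $\G(2e+1)=1$ gives $p\ge2e+1$, so that $\G(2e)=3$ gives $s\ge4$. Finally, $\G(3e+1)\le3$ gives $p\ge3e+1$. If $e\ge4$, we take $c=e$.

There remains the case $e=2$, in which Section~\ref{sec:12} applies. Since $p\ge7$ and $\G(6)=4$, AP2 gives $p\ge s\ge8$. We claim that $n_*\le p+3$. Otherwise Proposition~\ref{prop:structure} covers all heaps up to $p+3$. The heap $p+1$ has level at least $s/2$, so $p+1\ge2s-3$ by \eqref{eq:I}. Also $p<2s-2$, since otherwise the even heap $2s-2$ would have level $s/2$, contrary to AP2. Therefore $p<2s-1\le p+3\le 2p+1$. But $I(2s-1)$ has level $s/2-1$, so $\G(2s-1)<s$. This contradicts \eqref{eq:test}, and proves the claim.

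In particular $\C\ne\{1,2\}$. With $c$ and $b$ as in Lemma~\ref{lem:nstar}, we have $4\le c\le4b+1$ and
\begin{equation}\label{eq:exp}
p\ge2^{b+2}-4.
\end{equation}
If $b=1$, then $c+4\le9\le p+1$. If $b\ge2$, then $c+4\le4b+5\le2^{b+2}-3\le p+1$. So Lemma~\ref{lem:long} applies.

For sharpness, let $p$ be even, $\C=\{1,p\}$ and $s=2$. By Proposition~\ref{prop:small}, AP2 holds and $\G(n+p)=\G(n)+2$ for $n\le p$. Yet $\G(2p+1)=1$ by Lemma~\ref{lem:early}. For $p=s=1$, take $\C=\{1,2\}$, whose sequence begins with $0,1,2,3,1$.
\end{proof}

Inequality \eqref{eq:exp} also shows that the test cannot succeed quickly on $\{1,2,c\}$ for large $c$: any $p\ge2$ that passes it satisfies $p\ge2^{(c+7)/4}-4$.

We can now answer Open Problem 3 of \cite{DDLP}.

\begin{corollary}
Suppose that AP1 and AP2 hold, with $s$ a power of two. If $p\ge2$, then AP3 holds. If $p=1$, then $\{1,2\}\subseteq\C$, and AP3 holds if and only if $3\in\C$.
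\end{corollary}
\begin{proof}
Let $p\ge2$, $3p<n\le4p$ and $0\le g<s$. By Theorem~\ref{thm:test}, the heap $n+p$ has a cut of value $s+g$, whose parts $q_ip+r_i$, $0<r_i\le p$, satisfy $\bigoplus q_i=1$. With only two parts we would have $q_0+q_1\in\{3,4\}$, which is incompatible with $q_0\oplus q_1=1$. So there are at least three parts. Subtracting $p$ from a part with $q_i$ odd gives the required cut of $n$.

If $p=1$, then $s=1$ and the sequence begins with $0,1,2,3$, which happens exactly when $\{1,2\}\subseteq\C$. Since $(1,1,2)$ has value $1$, AP3 holds exactly when $(1,1,1,1)$ is a cut.
\end{proof}

\subsection{Sequences with a preperiod}

In this subsection we assume that $1\in\C$, $e<\infty$, $o>2e$, and that $\C$ has a member $c\ge4$. Every other ruleset is covered by the formulas recalled in the introduction, by Theorem~\ref{thm:12} or by Theorem~\ref{thm:fam}(i). Put $\kappa=c+2e$.

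\begin{definition}
Let $s$ be a power of two and let $2p\ge\kappa$. A \emph{$(p,s)$-candidate} is a surjection $\Gamma:\N\to\N_0$ such that $\Gamma(n)<s$ for $n\le p$, $\Gamma(n)<2s$ for $n\le2p$, and $\Gamma(n+p)=\Gamma(n)+s$ for $n>p$.
\end{definition}

Here $p$ need not be the least period. Let $B_N=\{n:\lfloor\Gamma(n)/s\rfloor=N\}$. The definition gives $B_N\subseteq(Np,(N+2)p]$ for $N\ge0$, and $B_{N+1}=B_N+p$ for $N\ge1$. Thus $\Gamma$ is described by two finite sets of pairs,
\[
P=\{(n;\Gamma(n)):n\in B_0\},\qquad Q=\{(n-p;\Gamma(n)-s):n\in B_1\}.
\]
A \emph{mixed sum} is a sum of $c'+1$ elements of $P\cup Q$, repetitions allowed, where $c'\in\C$ and at least one term lies in $Q$. Both conditions below are finite checks.

\begin{theorem}\label{thm:ult}
Under the assumptions of this subsection, a $(p,s)$-candidate $\Gamma$ equals $\G$ if and only if
\begin{itemize}
\item[U1:] $\G(n)=\Gamma(n)$ for $n\le3p+\kappa$, and
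\item[U2:] no element of $Q$ is a mixed sum.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\Gamma=\G$ and that $(x;v)\in Q$ is a mixed sum with $j$ terms from $Q$. Realize these terms by heaps in $B_1,B_2,B_4,\ldots,B_{2^{j-1}}$, and the other terms by heaps in $B_0$. We get a cut of $(2^j-1)p+x$ with the same value as this heap, which is absurd. So U2 is necessary, as is U1.

Conversely, assume U1 and U2, and use induction on $n>3p+\kappa$. Then $n\in B_N$ with $N\ge2$. Suppose that a cut of $n$, with parts $n_i\in B_{N_i}$, has value $\Gamma(n)$. Then $\bigoplus N_i=N$, so $\sum N_i=N+2k$ for some $k\ge0$. Since
\[
2p\ge n-Np=2kp+\sum(n_i-N_ip)>2kp,
\]
we have $k=0$. The pairs $(n_i-N_ip;\Gamma(n_i)-N_is)$ then form a mixed sum that contradicts U2.

Now let $v<\Gamma(n)$ and $M=\lfloor v/s\rfloor$. By surjectivity, $v=\Gamma(m)$ for some $m\le(M+2)p$. If $n\ge m+\kappa$, Lemma~\ref{lem:pad} gives a cut of $n$ of value $v$. Otherwise $2\le M\le N$, and $n'=n-(M-1)p$ satisfies $n'<3p+\kappa\le5p$. As $\G(n')=\Gamma(n)-(M-1)s$, the heap $n'$ has a cut of value $v-(M-1)s$. The indices of the sets $B_j$ containing its parts have nim-sum $1$ and ordinary sum at most $4$. So the nonzero indices are $1$, or $1,1,1$. Adding $(M-1)p$ to one part in $B_1$ gives a cut of $n$ of value $v$.
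\end{proof}

\subsection{An application}

Computations in \cite{DDLP} suggested that $\{1,2,8\}$ and $\{1,2,7,8\}$ have saltus $8$ and a preperiod of length $6$. We confirm this by hand.

\begin{prop}\label{prop:128}
If $\{1,2,8\}\subseteq\C$ and $\C\cap\{3,4,5,6\}=\emptyset$, then $G(\C)$ consists of $0,1,2,3,1,4$, followed by $(3,2,4,5,6,7,8,9,7,11,9,8)\,(+8)$.
\end{prop}
\begin{proof}
This sequence $\Gamma$ is a $(12,8)$-candidate, with the following sets $P$ and $Q$.
\begin{center}
\begin{tabular}{|c|ccccccccccccc|}\hline
size&1&2&3&4&5&6&7&8&9&10&11&12&15\\\hline
value in $P$&0&1&2&3&1&4&3&2&4&5&6&7&7\\
value in $Q$&0&1&--&3&1&0&3&2&4&5&6&7&7\\\hline
\end{tabular}
\end{center}

We check U2. All these pairs are tame, and all are regular except $(5;1)$ and $(6;0)$. For sums of two or three terms, Lemma~\ref{lem:free} leaves only these two pairs to consider. The pair $(5;1)$ is no such sum, because $\G(5)=1$. The pair $(6;0)$ arises only as $(3;2)+(3;2)$, which is not mixed. Every other sum has at least eight terms. In each term the size exceeds the value, so in the sum it exceeds the value by at least $8$. This excludes all pairs but $(15;7)$. That pair would need a term of value at least $4$. In such a term the size exceeds the value by at least $2$, so $(15;7)$ is excluded too.

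We check U1, in fact for all $n$, by induction. Proposition~\ref{prop:structure} and Lemma~\ref{lem:nstar} give $\G(n)=\Gamma(n)$ for $n\le12$. Let $n>12$. No cut of $n$ has value $\Gamma(n)$: for $n=15$ this follows from the argument just given, and otherwise from U2, as in the proof of Theorem~\ref{thm:ult}.

Let $8N+v<\Gamma(n)$ with $0\le v<8$, and put $y=n-12N$. We seek a cut of $y$ of value $v$ whose parts, apart from a possible pair $a,a$, lie in $B_0$ and are not all in $\{3,6\}$. Adding $12N$ to such a part outside $\{3,6\}$ then gives a cut of $n$ of value $8N+v$.

If $y\le12$, then $v$ is below the entry of $Q$ at $y$, and hence below $\G(y)$. So $y$ has a cut of value $v$. It can consist of threes and sixes only if $(y;v)$ is $(9;2)$, $(12;0)$ or $(12;4)$. In these cases use $(1,8)$, $(1,4,7)$ and $(2,10)$.

If $y\ge13$, then $(y;v)\ne(15;7)$. Use $(m,a,a)$ whenever some $(m;v)\in P\cap Q$ has $m<y$ and $m\equiv y\pmod2$. For $(13;5)$, $(13;7)$ and $(14;6)$, use $(3,4,6)$, $(3,10)$ and $(4,10)$. The following $8$-cuts cover the remaining cases.
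\begin{center}
\begin{tabular}{|c|c|c|}\hline
$y$&$v$&cut\\\hline
odd&2&$(3,1^6,a,a)$\\
odd, at least 15&5&$(2,6,1^5,a,a)$\\
even&0&$(2,5,1^5,a,a)$\\
even&4&$(6,1^6,a,a)$\\
even, at least 16&6&$(3,6,1^5,a,a)$\\\hline
\end{tabular}
\end{center}
Hence $\G(n)=\Gamma(n)$.
\end{proof}

\section{The relation with {\sc take-and-break}}\label{sec:tb}

Tests of this kind originate in the study of {\sc hexadecimal} games, where a move leaves at most three heaps. Austin \cite{A} gave a test for a saltus that is a power of two, and Howse and Nowakowski \cite{HN} treated an arbitrary saltus. Theorem~\ref{thm:ult} follows this tradition, but allows any number of parts.

It is shown in \cite{DDLP} that the ruleset $\{1,2\}$ on a heap of size $n$ is equivalent to the hexadecimal game $\mathbf{0.7F}$ on a heap of size $n-1$. So Theorem~\ref{thm:12} shows that $\mathbf{0.7F}$ is not ultimately arithmetic-periodic. Other departures from arithmetic-periodicity are known among hexadecimal games, such as the ruler regularity of Grossman and Nowakowski \cite{GN}. In $G(\{1,2\})$, the levels of the even heaps are arithmetic-periodic, and our proof locates an obstruction in the last binary digit of their values.

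\section{Conclusion and perspectives}\label{sec:con}

Table~\ref{tab:recap} summarizes the rulesets with $1\in\C$ and $e<\infty$. Theorem~\ref{thm:test} applies to all of them.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Ruleset&Sequence&Result\\\hline
$o<2e$&$(0,1)^{e/2}\,(+2)$&Theorem~\ref{thm:fam}(i)\\
$e\ge4$, $o>3e$&period $6e$, saltus $8$&Theorem~\ref{thm:fam}(ii)\\
$e\ge4$, $2e<o<3e$&open in general&\\
$\{1,2\}$&not ultimately arithmetic-periodic&Theorem~\ref{thm:12}\\
$2,8\in\C$ and $3,4,5,6\notin\C$&preperiod $6$, period $12$, saltus $8$&Proposition~\ref{prop:128}\\
other rulesets with $e=2$&described below $n_*$, open in general&Proposition~\ref{prop:structure}\\\hline
\end{tabular}
\caption{The rulesets that contain $1$ and an even number.}\label{tab:recap}
\end{table}

Conjecture 1 of \cite{DDLP} states that $G(\C)$ is ultimately arithmetic-periodic whenever $\{1,2\}\not\subseteq\C$. We have not settled it, but Theorem~\ref{thm:fam} reduces it to one range.

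\begin{problem}
Is $G(\C)$ ultimately arithmetic-periodic when $1\in\C$, $e\ge4$ and $2e<o<3e$?
\end{problem}

Proposition~\ref{prop:structure} locates the drop-outs recursively, and we have no closed formula for them. The exception allowed in Theorem~\ref{thm:12} occurs exactly when there are finitely many.

\begin{problem}
Does the ruleset $\{1,2\}$ have infinitely many drop-outs?
\end{problem}

\end{document}
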